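# Minimax rates for semiparametric quasi-likelihood models with an unbounded covariate

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the count model $E(y|x,z)=\exp\{x\beta+\psi(z)\}$ with variance at most proportional to the mean. The function $\psi$ has known Hölder smoothness $s\ge1$, and the scalar covariate $x\ge0$ is independent of $z$ and has an exponential tail. The mean then has a Pareto tail of some index $\alpha$, and the information for $\beta$ is infinite when $\alpha\le1$. For $\alpha<1$ we find the local minimax rates for $\beta$ and $\psi$. The rate for $\beta$ is faster than root-$n$, depends on $s$ however large $s$ is, and changes form at $\alpha=1/4$. Its exponent tends to $s+1$ as $\alpha\to0$. No link, error law or integrable covariate permits a larger exponent if $z$ has a bounded density. For $\alpha=1$, Poisson responses and an asymptotically exact exponential tail, we obtain the sharp efficiency bound, which also depends on $s$. An example with a Pareto covariate shows that the cubic B-spline quasi-likelihood estimator can be slower than root-$n$, even when any prescribed number of moments of $x$ is finite.

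**Keywords** B-spline · Infinite information · Minimax lower bound · Quasi-likelihood model · Semiparametric efficiency

## 1 Introduction

Quasi-likelihood regression (Wedderburn 1974) describes a response through its conditional mean and variance alone. A standard semiparametric model for counts takes the variance proportional to the mean and the log mean equal to $x\beta+\psi(z)$, with $\psi$ an unknown smooth function. Often $x$ is the logarithm of a size, such as the population of a city. Sizes commonly have Pareto tails (Gabaix 1999), so that $x$ has an exponential tail. Every moment of $x$ is then finite, yet the information for $\beta$ may be infinite.

The theory of this model has been developed for finite information, using kernels (Severini and Staniswalis 1994), penalties (Mammen and van de Geer 1997) and regression splines (Wang et al. 2011; Lu 2017). The benchmark rates are $n^{-1/2}$ for $\beta$ and $n^{-s/(2s+1)}$ for a function of smoothness $s$. Condition C4 of Lu (2017) asks only for four moments of $x$, and the simulation there uses Poisson responses with normal covariates. Condition C5 of that paper, however, confines the linear predictor to a compact set.

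Unbounded means have been studied without a smooth component. Lerasle and Roche (2026) treat Poisson regression under Gaussian design, where the information is finite. Egger et al. (2026) treat heavy tails that come from the disturbances. Heavy-tailed regressors are known to accelerate parametric estimators (Davis et al. 1992), and DeVore et al. (2025) give minimax rates for a regression function as a common noise level tends to zero. These results do not say how well $\beta$ can be estimated when a few observations are extremely precise and $\psi$ is unknown.

We answer this question for a scalar $x\ge0$ that is independent of $z$. Suppose that $P(x>t)\asymp e^{-\lambda t}$, that $\alpha=\lambda/\beta\in(0,1)$, and that $s\ge1$. Put $k_n=n^{1/(1+2s\alpha)}$. We prove that the local minimax rate is $k_n^{-s}$ for $\psi$, and that for $\beta$ it is

$$
\rho_n=\begin{cases}
k_n^{-s-1/2}, & \alpha>1/4,\\
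k_n^{-s-1/2}(\log k_n)^{-1/2}, & \alpha=1/4,\\
k_n^{-s-1/(1+4\alpha)}, & \alpha<1/4.
\end{cases}\tag{1}
$$

An observation with mean $\mu$ measures its linear predictor with variance of order $1/\mu$. About $k_n$ observations have $\mu>k_n^{2s}$, and they determine $\psi$ to within $k_n^{-s}$. For $\alpha>1/4$ it is optimal to average over them. For $\alpha<1/4$ the optimal rate comes from a single pair of observations that are both very precise and unusually close in $z$.

Several ideas are borrowed. The lower bounds use a Bayesian form of the link between minimax risk and penalized regression of $x$ on $z$, developed for fixed Gaussian designs by Donoho (1994) and Armstrong et al. (2020). The estimator uses differencing, as in Yatchew (1997), and the close pairs of a random design, as Shen et al. (2020) do for variance estimation. The gain of $k^{-1/2}$ from random nodes goes back to Bakhvalov (1959). The main new step is a sharp tail bound for the information carried by a short interval of $z$-values (Lemma 2).

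Section 2 defines the model and the estimators, and Sect. 3 states the lower bounds and matching rates. The boundary $\alpha=1$ is treated in Sect. 4, and the example for the B-spline estimator in Sect. 5. All proofs are in Sect. 6.

## 2 Model and estimation

### 2.1 Models

Let $(y_i,x_i,z_i)$, $i=1,\dots,n$, be independent and identically distributed, with

$$
E(y|x,z)=\mu=\exp\{x\beta+\psi(z)\},\qquad \mathrm{Var}(y|x,z)\le\sigma^2\mu, \tag{2}
$$

for a fixed $\sigma^2\ge1$. Fix $s\ge1$ and let $m=\lceil s\rceil$. For a function on $[0,1]$ define

$$
\|\psi\|_s=\max_{j<m}\|\psi^{(j)}\|_\infty+\sup_{z\ne z'}\frac{|\psi^{(m-1)}(z)-\psi^{(m-1)}(z')|}{|z-z'|^{s-m+1}},
$$

and let $\Psi=\{\psi:\|\psi\|_s\le M\}$. The smoothness class of Lu (2017) corresponds to $s=r+1$. The notation $\|\cdot\|_2$ always denotes the $L_2[0,1]$ norm when applied to functions of $z$.

### 2.2 Knot selection

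Let $S_0$ be the first third of the sample. From the other two thirds take subsamples $S_1$ and $S_2$ whose sizes are independent Poisson variables with mean $n/4$. The Poisson sizes make disjoint intervals of $z$-values independent. Quantities left undefined below, which happens with probability tending to zero, are set to zero.

Write $\ell_i=\log\max(y_i,1)$. Let $\tilde\beta=\ell_i/x_i$ for the observation in $S_0$ with the largest $x_i$. Let $\hat k$ be the largest integer $k$ such that at least $k$ responses in $S_0$ exceed $k^{2s}$. The knots $j/\hat k$ divide $[0,1]$ into $\hat k$ *cells*. An observation is called *large* if

$$x>\hat x=2s(\log\hat k)/\tilde\beta.$$

### 2.3 Computation of the estimates

Cut an interval $I$ into $2m-1$ equal pieces. Call $I$ *anchored* if each of the $m$ odd-numbered pieces contains the $z$-value of a large observation of $S_1$. The first such observation in each piece is an *anchor*. For any quantity $h$ attached to the observations, let $\Pi_Ih$ be the polynomial in $z$ of degree less than $m$ that interpolates $h$ at the anchors.

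*Step 1* Call a cell $I$ *usable* if it is anchored and contains exactly two large observations of $S_2$, whose $x$-values differ by at least one. Label them 1 and 2, with $x_1>x_2$, and put

$$
\Delta_Ih=h_1-h_2-\{\Pi_Ih(z_1)-\Pi_Ih(z_2)\},\qquad d_I=\hat k|z_1-z_2|,
$$

$$
\omega_I=\min\{e^{\tilde\beta(x_2-\hat x)},\,d_I^{-2},\,\hat k^2\}.
$$

*Step 2* Summing over usable cells, set

$$
\hat\beta=\frac{\sum_I\omega_I\Delta_I\ell}{\sum_I\omega_I\Delta_Ix}.
$$

*Step 3* Let $I(z)$ be the shortest anchored dyadic interval that contains $z$ and has length at least $1/\hat k$. Set $\hat\psi(z)=\Pi_{I(z)}(\ell-\hat\beta x)(z)$.

The procedure uses $s$ but no other feature of the model.

## 3 Asymptotic properties of the estimators

### 3.1 Assumptions

- C1. The covariate $z$ is independent of $x$ and has a density on $[0,1]$ that is bounded away from $0$ and $\infty$.
- C2. We have $x\ge0$, and $c_1e^{-\lambda t}\le P(x>t)\le c_2e^{-\lambda t}$ for all $t\ge0$, where $c_1,c_2,\lambda>0$.
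- C3. We have $\psi\in\Psi$ and $|\beta-\beta_0|\le n^{-1/3}$, for a fixed $\beta_0\ge\lambda$.

Fix a law of $(x,z)$ satisfying C1 and C2. Let $\mathcal P_n$ be the set of laws with this marginal that satisfy (2) and C3. For $\|\psi_0\|_s<M$ and $\eta>0$, let $\mathcal P_n(\psi_0,\eta)$ be the subset with Poisson responses and $\|\psi-\psi_0\|_s\le\eta$. Put $\alpha=\lambda/\beta_0\in(0,1]$, and define $k_n$ and $\rho_n$ as in (1).

*Remark 1* Condition C3 is local in $\beta$ because the rate depends on $\beta$. Its radius is much larger than $\rho_n$, and the estimators do not use $\beta_0$. We do not treat vector covariates or unknown $s$, and only Theorem 2 allows dependence between $x$ and $z$.

### 3.2 Lower bounds

Infima are over all estimators $\beta_n$ and $\psi_n$, possibly randomized.

**Theorem 1** (Minimax lower bounds) *Suppose C1–C3 hold and $\alpha<1$. For every $\psi_0$ with $\|\psi_0\|_s<M$ and every $\eta>0$,*

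$$
\lim_{c\downarrow0}\liminf_{n\to\infty}\inf_{\beta_n}\sup_{\mathcal P_n(\psi_0,\eta)}P(|\beta_n-\beta|\ge c\rho_n)\ge\frac12 .
$$

*Moreover, for some $c>0$,*

$$
\liminf_{n\to\infty}\inf_{\psi_n}\sup_{\mathcal P_n(\psi_0,\eta)}P(\|\psi_n-\psi\|_2\ge ck_n^{-s})>0 .
$$

The next bound covers every link and variance function, and even noiseless responses.

**Theorem 2** (A universal limit) *Suppose only that $E|x|<\infty$, that $z$ has a bounded density on $[0,1]$, and that the conditional law of $y$ is a fixed function of $x\beta+\psi(z)$. For every real $\beta_0$ and every $\delta>0$,*

$$
\liminf_{n\to\infty}\inf_{\beta_n}\sup_{|\beta-\beta_0|\le n^{-1/3},\ \psi\in\Psi}P(|\beta_n-\beta|\ge n^{-s-1-\delta})\ge\frac12 .
$$

### 3.3 Rates of convergence

**Theorem 3** (Attainment) *Suppose C1–C3 hold. Uniformly over $\mathcal P_n$,*

$$
\hat\beta-\beta=O_p(\rho_n),\qquad \|\hat\psi-\psi\|_2=O_p(k_n^{-s}),\qquad \|\hat\psi-\psi\|_\infty=o_p(1).
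$$

*Remark 2* For $\alpha<1$, Theorems 1 and 3 match without logarithmic gaps. With $s=4$ and $\alpha=1/2$, for instance, the rates are $n^{-9/10}$ for $\beta$ and $n^{-4/5}$ for $\psi$, compared with the benchmarks $n^{-1/2}$ and $n^{-4/9}$. As $\alpha\to0$, the exponent of $\rho_n$ tends to $s+1$, so Theorem 2 has the best possible exponent.

*Remark 3* If $\psi$ is known, the observation with the largest $x$ alone estimates $\beta$ with error $O_p(n^{-1/(2\alpha)})$. For $\alpha<1$ this is polynomially smaller than $\rho_n$, for every finite $s$. Thus an unknown $\psi$ always worsens the rate, whereas in the finite-information theory a sufficiently smooth $\psi$ affects only the constant.

## 4 Efficient estimation at the boundary

When $\alpha=1$, the mean follows Zipf's law and $\hat\beta$ is root-$n$ consistent. One further step gives an efficient estimator. Assume $P(x>t)\sim c_0e^{-\lambda t}$ as $t\to\infty$, and define

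$$
I_n(\psi)=\frac{c_0\,Ee^{\psi(z)}}{12\lambda^2}\Big(\frac{2s}{2s+1}\Big)^3n\log^3n .
$$

Let $(\check\beta,\check\psi)$ be the estimators of Sect. 2 computed from $n'=\lceil n/\log n\rceil$ observations. Put

$$\check x=\frac{2s\log n'}{(2s+1)\check\beta},\qquad \check\mu_i=\exp\{\check\beta x_i+\check\psi(z_i)\}.$$

With sums over the remaining observations that have $x_i\le\check x$, set

$$
\bar x=\frac{\sum x_ie^{\check\beta x_i}}{\sum e^{\check\beta x_i}},\qquad
\hat\beta^*=\check\beta+\frac{\sum(x_i-\bar x)(y_i-\check\mu_i)}{\sum(x_i-\bar x)^2\check\mu_i}. \tag{3}
$$

**Theorem 4** (Sharp efficiency bound) *Suppose C1–C3 hold, $\alpha=1$, and $P(x>t)\sim c_0e^{-\lambda t}$.*

(a) *Along any sequence of laws in $\mathcal P_n$ with $\mathrm{Var}(y|x,z)=\sigma_0^2\mu$ and $E\{(y-\mu)^4|x,z\}\le C\mu^2$, for fixed $\sigma_0>0$ and $C$,*

$$I_n(\psi)^{1/2}(\hat\beta^*-\beta)\to N(0,\sigma_0^2)\quad\text{in distribution}.$$

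(b) *Let $\Phi$ be the standard normal distribution function. For $\|\psi_0\|_s<M$ and $u>0$,*

$$
\lim_{\eta\downarrow0}\liminf_{n\to\infty}\inf_{\beta_n}\sup_{\mathcal P_n(\psi_0,\eta)}P\{I_n(\psi_0)^{1/2}|\beta_n-\beta|\ge u\}\ge2\Phi(-u).
$$

Poisson responses satisfy (a) with $\sigma_0=1$, so $\hat\beta^*$ attains the bound in (b). Unlike the classical information bound, this one depends on the smoothness of $\psi$.

## 5 An example for the B-spline estimator

Let $z$ be uniform on $[0,1]$. Let $x$ be independent of $z$, with $P(x>t)=t^{-a}$ for $t\ge1$, where $a>4$. Let $y$ be Poisson with mean $\exp(x+z^4)$, so that $\beta=1$. Let $\mathcal S_q$ be the space of cubic splines with $q$ equal knot intervals, where $q\sim n^\nu$ and $0<\nu<1/2$. With the correct variance function, the quasi-likelihood is $-\mathcal D$, where

$$
\mathcal D=\sum_i\{y_i\log(y_i/\mu_i')-y_i+\mu_i'\}
$$

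and $\mu_i'$ are the fitted means. Let $(\hat\beta_Q,\hat\psi_Q)\in\mathbb R\times\mathcal S_q$ maximize it, or come within one of its supremum.

**Theorem 5** (Rate of the spline estimator) *In this example, $n^{4\nu+(1-4\nu/5)/a}|\hat\beta_Q-1|$ is bounded away from $0$ and $\infty$ in probability.*

The proof shows that five observations in one knot interval determine $\hat\beta_Q$ asymptotically.

*Remark 4* Take $\nu=1/9$, the choice in Theorem 2 of Lu (2017) for $r=4$. Then $\hat\beta_Q$ is not root-$n$ consistent for any $a\ge17$. The example violates the boundedness condition C5 of that paper, so it does not contradict the theorems there. It shows that no finite number of moments of $x$ can replace boundedness.

*Remark 5* The loss is due to the estimator. Retain each observation with probability proportional to $x^{a+1}e^{-\lambda x}$. The retained data satisfy C2 with $\lambda$ as small as we wish. Theorem 3 then gives error $O_p(n^{-s-1+\delta})$ over $\Psi$, for any prescribed $\delta>0$.

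## 6 Proofs of asymptotic results

### 6.1 Notations and technical lemmas

The positive constants $c$ and $C$ do not depend on $n$. We write $v_-=\max(-v,0)$, and TV for total variation distance. The *design* is $(x_i,z_i)_{i\le n}$. Under C2, $\max_ix_i\le2\lambda^{-1}\log n$ with probability tending to one, and we use this freely. Put $\kappa=2\alpha+1/2$, and let

$$T_n=k_n,\qquad k_n\log k_n,\qquad k_n^{1/\kappa}$$

according as $\kappa>1$, $\kappa=1$ or $\kappa<1$. Then $\rho_n=k_n^{-s}T_n^{-1/2}$.

Fix integers $k,L\ge1$. Let $\varphi\ge0$ be infinitely differentiable and supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\varphi(\cdot-j)=1$. For $j=0,\dots,k$ define the window $W_j=\{z\in[0,1]:|kz-j|\le1\}$ and its coordinate $u_j(z)=(kz-j)/2$. For an array $\gamma=(p_0,\dots,p_k)$ of polynomials of degree less than $L$, put

$$
g_\gamma(z)=\sum_j\varphi(kz-j)\,p_j(u_j(z)).
$$

Let $|p|$ and $|\gamma|$ be the Euclidean norms of the coefficient vectors. Then $\|g_\gamma\|_s\le Ck^s\max_j|p_j|$. For real $b$ let $r_i=x_i-b-g_\gamma(z_i)$. By convexity,

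$$
r_i^2\le\sum_{j:\,z_i\in W_j}\{x_i-b-p_j(u_j(z_i))\}^2. \tag{4}
$$

Give $\psi$ the prior $\psi=\psi_0+\epsilon_0(\theta_*+k^{-s}g_\theta)$. Here $\theta_*$ and all coefficients of the array $\theta$ are independent with density $\frac{15}{16}(1-v^2)^2$ on $[-1,1]$. Choose $\epsilon_0$ so small that $\psi\in\Psi$ and $\|\psi-\psi_0\|_s\le\eta$ throughout the support. Let $P_{\beta,\psi}$ be the law of the responses given the design, and $\bar P_\beta$ its prior mixture. Every estimator satisfies

$$
\bar P_\beta(\beta_n\ge\beta+t/2)+\bar P_{\beta+t}(\beta_n<\beta+t/2)\ge1-\mathrm{TV}(\bar P_\beta,\bar P_{\beta+t}). \tag{5}
$$

**Lemma 1** *For $t>0$ and any $b$ and $\gamma$, which may depend on the design,*

$$
\mathrm{TV}(\bar P_\beta,\bar P_{\beta+t})\le Ct(b^2+k^{2s}|\gamma|^2)^{1/2}+\sup_\psi\mathrm{TV}\big(P_{\beta,\psi},P_{\beta+t,\psi-t(b+g_\gamma)}\big).
$$

*The supremum is over $\psi$ such that both functions lie in the support of the prior. If the responses are Poisson, $\beta=\beta_0$, all $x_i\ge0$ and $t\max_ix_i\le1$, the supremum is at most $Ct(\sum_ie^{\beta_0x_i}r_i^2)^{1/2}$.*

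**Lemma 2** *Suppose C1 and C2 hold and $\alpha<1$. Let $k=\lceil k_n\rceil$, $\tau=k^{2s}$, $w_i=e^{\beta_0x_i}/\tau$, and*

$$
J_j=\min_{\deg p<L}\Big[|p|^2+\sum_{z_i\in W_j}w_i\{\log w_i-p(u_j(z_i))\}^2\Big].
$$

*If $L$ is large enough, depending only on $\alpha$, then $P(J_j>t)\le Ct^{-\kappa}$ for all $j$, $n$ and $t\ge1$.*

### 6.2 Proof of Lemma 1

Let $\pi$ be the density of $\vartheta=(\theta_*,\theta)$, and put $v=(b,k^s\gamma)/\epsilon_0$. Indexing $\psi$ by $\vartheta$, we have

$$
\bar P_\beta=\int P_{\beta,\vartheta}\,\pi(\vartheta)\,d\vartheta,\qquad
\bar P_{\beta+t}=\int P_{\beta+t,\vartheta-tv}\,\pi(\vartheta-tv)\,d\vartheta .
$$

The common part $\min\{\pi(\vartheta),\pi(\vartheta-tv)\}$ of the two weights contributes at most the stated supremum. The remaining mass is at most

$$\|\sqrt\pi-\sqrt{\pi(\cdot-tv)}\|_{L_2}\le t\|v\cdot\nabla\sqrt\pi\|_{L_2}\le Ct|v|,$$

because the coordinate scores are orthogonal with bounded variance.

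The squared Hellinger distance between Poisson laws with means $\mu$ and $\mu'$ is at most

$$(\sqrt\mu-\sqrt{\mu'})^2\le\tfrac14\max(\mu,\mu')\log^2(\mu'/\mu).$$

For observation $i$, the log ratio is $tr_i$ and both means are at most $Ce^{\beta_0x_i}$. Squared Hellinger distance is subadditive over products and bounds $\mathrm{TV}^2$. □

### 6.3 Proof of Lemma 2

Fix a window $W$. Conditions C1 and C2 give

$$
nP(z\in W,\ w>v)\le Cv^{-\alpha},\qquad v>0. \tag{6}
$$

Define

$$R=1+\sum_{z_i\in W}\min(w_i,1)\{1+(\log w_i)_-^2\}.$$

The summands are independent and bounded. By (6) and $\alpha<1$, their expectations have a bounded sum. Hence all moments of $R$ are bounded.

Order the observations in $W$ by decreasing weight, $w_{(1)}\ge w_{(2)}\ge\cdots$, breaking ties by index, and let $u_1,u_2,\dots$ be their coordinates. If necessary, append points with weight zero and independent uniform coordinates so that there are at least $L+1$. Put

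$$a_l=\max(w_{(l)},1),\qquad G=1+\log^2(a_1/a_2).$$

Then $\sum_{l\ge h}w_{(l)}\le Ra_h$, and (6) shows that $E(RG)^3\le C$.

Given all the $x_i$ and the set of observations in $W$, the vector $(u_1,\dots,u_L)$ has a bounded density. At the cost of a constant factor in all expectations, we may therefore take its entries to be independent and uniform on $[-1/2,1/2]$, and independent of $R$ and the $a_l$.

For $2\le h\le L+1$ and $t_2\ge\dots\ge t_h>0$ with $t_2\ge1$, we claim that

$$
E\big[(RG)^3\,1\{a_l>t_l,\ 2\le l\le h\}\big]\le Ct_2^{-\alpha}\prod_{l=2}^h\min(1,t_l^{-\alpha}). \tag{7}
$$

To see this, discard the constraints with $t_l<1$, and sum over the ordered tuples of indices that can occupy the first $h$ ranks. For each tuple, $R\le h+R'$, where $R'$ is computed from the other observations. Also $G\le1+\log^2(w_{(1)}/t_2)$. By (6),

$$nE[\{1+\log^2(w/t_2)\}^3\,1\{z\in W,\ w>t_2\}]\le Ct_2^{-\alpha}.$$

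Each other index contributes $Ct_l^{-\alpha}$, and (7) follows by independence.

*A deterministic bound.* For a target vector $\xi$, define the seminorm $N$ by

$$N(\xi)^2=\min_{\deg p<L}\Big[|p|^2+\sum_lw_{(l)}\{\xi_l-p(u_l)\}^2\Big].$$

Decompose the target in $J_j$ as

$$
\log w_{(l)}=-(\log w_{(l)})_-+\log(a_1/a_2)\,1\{l=1\}+\log a_{\max(l,2)} .
$$

For the first part, $p=0$ gives $N^2\le R$.

For the target $1\{l=1\}$, use $p(u)=\prod_{l=2}^h(u-u_l)/(u_1-u_l)$, where $1\le h\le L$. This polynomial fits the first $h$ points exactly. Its coefficients and its values on the window are at most $CD_h$, where $D_h=\prod_{l=2}^h|u_1-u_l|^{-1}$. Thus $N^2\le CRY_1$, with

$$Y_1=\min_{1\le h\le L}a_{h+1}D_h^2\ge1 .$$

For the third part, use either the constant $\log a_2$, which fits the first two points, or the Lagrange interpolant at the first $L$ points. This gives $N^2\le CRY_2$, with

$$
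Y_2=(\log a_2)^2\min(a_3,\ a_{L+1}\bar D^2),\qquad
\bar D=\sum_{l\le L}\ \prod_{l'\le L,\ l'\ne l}|u_l-u_{l'}|^{-1}.
$$

Altogether $J_j\le CRG(Y_1+Y_2)$. We next show that

$$
E[(RG)^3\,1\{Y_i>t\}]\le Ct^{-\kappa},\qquad i=1,2,\quad t\ge1. \tag{8}
$$

*The tail of $Y_1$.* The sequence $D_h$ is nondecreasing and $D_1=1$. By (7), the left side of (8) is at most

$$Ct^{-2\alpha}E\prod_{h=2}^L\min\{1,(D_h^2/t)^\alpha\}.$$

Put $v_h=\log D_h-\frac12\log t$. Given $u_1$, the increments of $\log D_h$ are independent, with densities at most $2e^{-v}$ on $v\ge0$. Hence $(v_2,\dots,v_L)$ has density at most $Ct^{-1/2}e^{-v_L}$, supported on $v_2\le\dots\le v_L$. The last expectation is therefore at most

$$
Ct^{-1/2}\int_{-\infty}^{\infty}e^{-v-2\alpha v_-}\Big(\int_{-\infty}^ve^{-2\alpha v'_-}\,dv'\Big)^{L-2}dv .
$$

The integral is finite when $2\alpha(L-1)>1$. This proves (8) for $Y_1$.

*The tail of $Y_2$.* Fix a small $\epsilon>0$. If $Y_2>t$, one of the following events occurs:

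- $a_2>\exp(t^{\epsilon/2})$;
- $a_{L+1}>t^\epsilon$;
- $a_3>t^{1-\epsilon}$ and $\bar D^2>t^{1-2\epsilon}$.

We have $E\bar D^{1-\epsilon}<\infty$, since the factors of the $l$th product are independent given $u_l$. By (7) and Markov's inequality, the three events contribute at most a constant times

$$
\exp(-2\alpha t^{\epsilon/2}),\qquad t^{-(L+1)\alpha\epsilon},\qquad t^{-3\alpha(1-\epsilon)-(1-2\epsilon)(1-\epsilon)/2}.
$$

Choosing $\epsilon$ small and then $L$ large proves (8) for $Y_2$.

Finally, (8) also holds for $0<t<1$, because $E(RG)^3\le C$. Since $\kappa<3$,

$$
P(RGY_i>t)\le\sum_{l\ge0}P(RG\ge2^l,\ Y_i>t2^{-l-1})\le C\sum_{l\ge0}2^{-3l}(t2^{-l-1})^{-\kappa}\le Ct^{-\kappa}.\qquad\square
$$

### 6.4 Proof of Theorem 1

Use the notation of Lemma 2. For $A\ge1$,

$$
P(\max_jJ_j>AT_n)\le Ck(AT_n)^{-\kappa},\qquad
E\sum_j\min(J_j,AT_n)\le Ck\int_0^{AT_n}\min(1,t^{-\kappa})\,dt .
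$$

In each of the three cases for $\kappa$, these bounds give $\sum_jJ_j=O_p(T_n)$.

Take $b=\beta_0^{-1}\log\tau$, so that $\log w_i=\beta_0(x_i-b)$. Let $p_j$ be the minimizer in $J_j$ divided by $\beta_0$. By (4),

$$
b^2+k^{2s}|\gamma|^2+\sum_ie^{\beta_0x_i}r_i^2\le b^2+\beta_0^{-2}\tau\sum_jJ_j=O_p(\rho_n^{-2}).
$$

Lemma 1 with $t=2c\rho_n$ gives

$$\lim_{c\downarrow0}\limsup_nE\,\mathrm{TV}(\bar P_{\beta_0},\bar P_{\beta_0+t})=0.$$

Averaging (5) over the design proves the first assertion.

For the second, fix $\beta=\beta_0$ and consider

$$\psi_\zeta=\psi_0+\epsilon k^{-s}\sum_j\zeta_j\varphi(kz-j),\qquad \zeta_j=\pm1,$$

where $j$ runs over the even integers strictly between $0$ and $k$. Let $K\asymp k$ be their number. Changing one sign changes the conditional law by squared Hellinger distance at most

$$C\epsilon^2\sum_{z_i\in W_j}w_i\le C\epsilon^2Ra_1.$$

The variables $Ra_1$ are tight, uniformly in $j$ and $n$. For small $\epsilon$, the unconditional total variation distance between neighbouring vertices is thus at most $1/2$.

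By Assouad's lemma (Tsybakov 2009, Theorem 2.12), every estimator of $\zeta$ then makes at least $K/4$ errors in expectation at some vertex. It therefore makes at least $K/8$ errors with probability at least $1/8$. Apply this to the vertex nearest to $\psi_n$ in $L_2$. Each error contributes at least $c\epsilon^2k^{-2s-1}$ to $\|\psi_n-\psi_\zeta\|_2^2$. □

### 6.5 Proof of Theorem 2

Take a small $\epsilon>0$, and let $k=\lceil n^{1+\epsilon}\rceil$ and $L>1/\epsilon$. The probability that some window contains more than $L$ observations is at most $Ck(n/k)^{L+1}\to0$. Otherwise, let $p_j$ be the Lagrange interpolant of the $x_i$ in $W_j$, and take $b=0$. Then every $r_i$ is zero, so the supremum in Lemma 1 vanishes. Lagrange's formula gives

$$
|\gamma|\le C\sum_i|x_i|\Lambda_i,\qquad \Lambda_i=\prod_{i'\ne i}\max\{1,(k|z_i-z_{i'}|)^{-1}\}.
$$

Since $E(\Lambda_i^{1-\epsilon}|x_i,z_i)\le(1+C/k)^n\le C$, the sum on the right has moment of order $1-\epsilon$ at most $Cn$. Hence $|\gamma|=O_p(n^{1/(1-\epsilon)})$. For $t=2n^{-s-1-\delta}$ and $\epsilon$ small enough, $tk^s|\gamma|=o_p(1)$. Now apply Lemma 1 and (5), with $\psi_0=0$. □

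### 6.6 Proof of Theorem 3

All bounds are uniform over $\mathcal P_n$.

*Pilot quantities.* With probability tending to one, the largest $x_i$ in $S_0$ is of order $\log n$ and its response satisfies $|\log(y_i/\mu_i)|\le1$. Thus $|\tilde\beta-\beta|\le C/\log n$. Chebyshev's inequality gives

$$
\tfrac12P(\mu>2v+8\sigma^2)\le P(y>v)\le P(\mu>v/2)+2\sigma^2/v .
$$

So $P(y>v)\asymp v^{-\alpha}$ for $1\le v\le n^{2s}$. The number of responses exceeding $k^{2s}$ is binomial and nonincreasing in $k$. It follows that $ck_n\le\hat k\le Ck_n$ with probability tending to one.

Condition on $S_0$ on these events, and write $k=\hat k$ and $\tau=k^{2s}$. Then $e^{\beta\hat x}\asymp\tau$ and $nP(x>\hat x)\asymp k$. Up to an event of vanishing probability, the locations of the large observations in $S_1$ and $S_2$ are independent Poisson processes with intensities of order $k$. Their $x$-values are independent of the locations. A large observation satisfies

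$$
\mu\ge c\tau\min\{e^{\tilde\beta(x-\hat x)},k^2\}. \tag{9}
$$

*Logarithms.* Put $e=\log\max(y/\mu,1/2)$ and $v=y/\mu-1$. Then $|e|\le2|v|$ and $|e-v|\le Cv^2$, so

$$
E(e^2|x,z)\le C/\mu,\qquad |E(e|x,z)|\le C/\mu. \tag{10}
$$

The probability that some large observation has $y<\mu/2$ is at most $Ck/\tau\to0$. We may therefore replace $\ell$ by $x\beta+\psi(z)+e$, which gives

$$
\hat\beta-\beta=\frac{\sum_I\omega_I\Delta_I\psi+\sum_I\omega_I\Delta_Ie}{\sum_I\omega_I\Delta_Ix}. \tag{11}
$$

*The three sums.* Let $\Omega=\sum_I\omega_I$. The anchors of an interval $I$ are at least $|I|/(2m-1)$ apart. Their Lagrange basis polynomials are therefore bounded by $C$ on $I$, with derivatives bounded by $C/|I|$. Subtracting a Taylor polynomial of $\psi$ shows that, on $I$,

$$
|\psi-\Pi_I\psi|\le C|I|^s,\qquad \psi-\Pi_I\psi\ \text{has Lipschitz constant at most}\ C|I|^{s-1}. \tag{12}
$$

In particular, $|\Delta_I\psi|\le Ck^{-s}d_I$ for a usable cell.

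Condition further on the anchor locations, on which cells are usable, and on the two $x$-values and the unordered pair $\{z_1,z_2\}$ in each usable cell. This fixes the weights. By C1, the two assignments of locations within a pair are equally likely, independently across cells. Exchanging them reverses the signs of $\Delta_I\psi$ and of $\Pi_Ix(z_1)-\Pi_Ix(z_2)$.

The latter quantity is at most $Cd_I$ times the sum of $x-\hat x$ over the anchors in absolute value, and that sum has bounded second moment. Since $\omega_Id_I^2\le1$ and $x_1-x_2\ge1$,

$$
\sum_I\omega_I\Delta_I\psi=O_p(k^{-s}\Omega^{1/2}),\qquad
\sum_I\omega_I\Delta_Ix\ge\Omega-O_p(\Omega^{1/2}).
$$

Given the whole design, the variables $\Delta_Ie$ are independent. By (9) and (10), their variances are at most $C/(\tau\omega_I)$, and their means are at most $C\tau^{-1}(\omega_I^{-1}+d_I)$ in absolute value. So $\sum_I\omega_I\Delta_Ie$ has variance at most $C\Omega/\tau$. As $\omega_I\ge1$, its absolute mean is at most

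$$C\tau^{-1}\sum_I\omega_I^{1/2}\le C\tau^{-1}(k\Omega)^{1/2}\le C(\Omega/\tau)^{1/2}.$$

By (11), $\hat\beta-\beta=O_p(k^{-s}\Omega^{-1/2})$, provided that $\Omega\to\infty$ in probability.

*The size of $\Omega$.* Set $\omega_I=0$ for unusable cells. Given $S_0$, the weights are independent, and

$$
P(\omega_I\ge t)\ge ct^{-\kappa},\qquad 1\le t\le k^2. \tag{13}
$$

Indeed, a cell is anchored and has exactly two large observations of $S_2$ with probability at least $c$. Given this, $d_I\le t^{-1/2}$ with probability at least $ct^{-1/2}$. Put $x_t=\hat x+\tilde\beta^{-1}\log t$, and choose $A$ with $c_2e^{-\lambda A}\le c_1/2$. Independently of the locations, one $x$-value lies in $(x_t,x_t+A]$ and the other exceeds $x_t+A+1$ with probability at least $ct^{-2\alpha}$. This proves (13).

There are three cases.

- If $\kappa>1$, then (13) with $t=1$ gives $\Omega\ge ck$ with probability tending to one.
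- If $\kappa=1$, then $\Omega'=\sum_I\min(\omega_I,k)$ has mean at least $ck\log k$ and variance at most $kE\Omega'$. So $\Omega\ge ck\log k$ with probability tending to one.
- If $\kappa<1$, then $k^{1/\kappa}\le k^2$. For fixed $\delta\in(0,1)$ and large $n$, $P(\max_I\omega_I<\delta k^{1/\kappa})\le\exp(-c\delta^{-\kappa})$.

In each case $T_n/\Omega=O_p(1)$, which proves the rate for $\hat\beta$.

*The estimator of $\psi$.* An interval $I$ fails to be anchored with probability at most $me^{-ck|I|}$. Hence $[0,1]$ is anchored with probability tending to one, and on that event $|I(z)|^{2s}$ has expectation at most $Ck^{-2s}$, uniformly in $z$. With $I=I(z)$,

$$\hat\psi-\psi=(\Pi_I\psi-\psi)+\Pi_Ie-(\hat\beta-\beta)\Pi_Ix .$$

The first two terms have $L_2$ norm $O_p(k^{-s})$, by (12) and (10). The third is uniformly $O_p(\rho_n\log n)=o_p(k^{-s})$.

Also, $\sup_z|I(z)|\le k^{-1/2}$ with probability tending to one, and the sum of $e^2$ over the large observations is $O_p(k/\tau)=o_p(1)$. This gives uniform consistency. □

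### 6.7 Proof of Theorem 4

Let $x_*=2s\log n/\{(2s+1)\lambda\}$. As $t\to\infty$, integration by parts gives

$$
E[x^je^{\lambda x}1\{x\le t\}]\sim\frac{c_0\lambda t^{j+1}}{j+1},\qquad E[e^{2\lambda x}1\{x\le t\}]\le Ce^{\lambda t}. \tag{14}
$$

If $t\sim x_*$, then $e^{\lambda t}\le n^{1-c}$. Chebyshev's inequality, applied for $j=0,1,2$, then shows that whenever $b/t\to1/2$ in probability,

$$
\sum_{x_i\le t}(x_i-b)^2e^{\lambda x_i+\psi(z_i)}=\{1+o_p(1)\}\,nc_0\lambda\,Ee^{\psi(z)}\frac{t^3}{12}=\{1+o_p(1)\}I_n(\psi). \tag{15}
$$

(a) Condition on the pilot sample. Theorem 3 gives $\check\beta-\beta=O_p(n'^{-1/2})$, $\|\check\psi-\psi\|_2^2=O_p(e^{-\lambda\check x})$ and uniform consistency of $\check\psi$. Also $\check x/x_*\to1$ and, by (14), $\bar x/\check x\to1/2$ in probability. By (15), the denominator $H$ in (3) is $\{1+o_p(1)\}I_n(\psi)$. The numerator is $U_1+U_2+U_3$, where

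$$
U_1=\sum(x_i-\bar x)(y_i-\mu_i),\qquad
U_2=\sum(x_i-\bar x)e^{\check\beta x_i}\{e^{\psi(z_i)}-e^{\check\psi(z_i)}\},
$$

$$
U_3=\sum(x_i-\bar x)(e^{\beta x_i}-e^{\check\beta x_i})e^{\psi(z_i)} .
$$

By (14), $\sum(x_i-\bar x)^4\mu_i^2=o_p(I_n^2)$. Lyapunov's theorem, applied given the design, yields $I_n^{-1/2}U_1\to N(0,\sigma_0^2)$.

Given the $x_i$, the term $U_2$ has mean zero, because $\sum(x_i-\bar x)e^{\check\beta x_i}=0$ and $z$ is independent of $x$. By (14), its variance is

$$O_p\big(ne^{\lambda\check x}\log^2n\,\|\check\psi-\psi\|_2^2\big)=O_p(n\log^2n)=o_p(I_n).$$

Taylor's formula gives $U_3=(\beta-\check\beta)H'+O_p(\log^5n)$, where $H'=\sum(x_i-\bar x)x_ie^{\check\beta x_i+\psi(z_i)}$. Moreover,

$$
H'-H=\sum(x_i-\bar x)^2e^{\check\beta x_i}\{e^{\psi(z_i)}-e^{\check\psi(z_i)}\}+\bar x\sum(x_i-\bar x)e^{\check\beta x_i+\psi(z_i)} .
$$

The first sum is $O_p(I_n\|\check\psi-\psi\|_2)$. The second has conditional mean zero and variance $O_p(ne^{\lambda\check x}\log^2n)$. Hence $H'-H=O_p(n^{1-c})$, and

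$$\hat\beta^*-\beta=U_1/H+o_p(I_n^{-1/2}).$$

(b) Take $k=\lceil k_n\rceil$, $\tau=k^{2s}\asymp n/k$ and $L=1$. Put $x^+=\lambda^{-1}\log(\tau\log n)$ and $b=x^+/2$. Call an observation *heavy* if $x>x^+$. A given window contains a heavy observation with probability at most $C/\log n$. In such a window, let $p_j$ be the largest $x_i$ minus $b$. In other windows, let $p_j=0$. All $|p_j|$ and $|r_i|$ are at most $C\log n$, and

$$b^2+k^{2s}|\gamma|^2=O_p(n\log n).$$

By (4), the sum of $e^{\lambda x_i}r_i^2$ over heavy observations is at most $C\log^2n$ times the sum of $e^{\lambda\min(x_i,x_{i'})}$ over heavy pairs that share a window. The latter sum has expectation at most $Ck(n/k)^2e^{-\lambda x^+}\le Cn/\log n$.

Among the other observations, $g_\gamma(z_i)\ne0$ only if $z_i$ shares a window with a heavy one. By (14), their sum of $e^{\lambda x_i}g_\gamma(z_i)^2$ is $O_p(n\log^2n)$. Together with (15), these bounds give

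$$
\sum_ie^{\lambda x_i+\psi_0(z_i)}r_i^2=\{1+o_p(1)\}I_n(\psi_0).
$$

Let $t=2uI_n(\psi_0)^{-1/2}$, fix an integer $K$, and put $\beta_h=\beta_0+ht$ for $h=0,\dots,K$. Apply Lemma 1 to $\beta_h$ and $\beta_{h+1}$. Its first term is $o_p(1)$. In its second term, the log likelihood ratio is

$$\sum_itr_i(y_i-\mu_i)-\sum_i\mu_i(e^{tr_i}-1-tr_i).$$

Here $\max_i|tr_i|=o_p(1)$. Uniformly over the support of the prior, $V=t^2\sum_i\mu_ir_i^2\le4u^2e^\eta+o_p(1)$. The log likelihood ratio is thus asymptotically $N(-V/2,V)$, and

$$\mathrm{TV}(\bar P_{\beta_h},\bar P_{\beta_{h+1}})\le1-2\Phi(-ue^{\eta/2})+o_p(1).$$

Sum (5) over $h=0,\dots,K-1$ and average over the design. Under each $\beta_h$, the error events that appear are disjoint, and each implies an error of at least $t/2$. The maximal error probability is therefore at least

$$\frac{K}{K+1}\,2\Phi(-ue^{\eta/2})-o(1).$$

Let $K\to\infty$ and then $\eta\downarrow0$. □

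### 6.8 Proof of Theorem 5

Put $\chi=(nq^{-4/5})^{1/a}$. We must show that $q^4\chi|\hat\beta_Q-1|$ is bounded away from $0$ and $\infty$ in probability. Fix $\epsilon>0$.

*The design.* Let $X$ be the largest $t$ such that some knot interval contains five observations with $x\ge t$. For $b>0$, a given interval contains at least five observations with $x>2b\chi$ with probability asymptotic to $(2b)^{-5a}/(120q)$. Multinomial counts are negatively associated (Joag-Dev and Proschan 1983), so the probability that no interval does is at most the product of the individual probabilities of failure. Hence we can fix $b$ such that $X>2b\chi$ with probability at least $1-\epsilon$ for large $n$.

In this proof, call an observation *high* if $x>b\chi$. The expected number of high observations is $b^{-a}q^{4/5}$. Link high observations whose locations differ by at most $5/q$, and call the connected components *clusters*. First-moment bounds show that, with probability tending to one:

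- no cluster has six or more members, since $q^{24/5-5}\to0$;
- high observations are at least $q^{-1.7}$ apart, since $q^{8/5-1.7}\to0$;
- $\max_ix_i\le\chi q^{1/5}$, since $a>4$;
- $|\log(y_i/\mu_i)|\le e^{-b\chi/3}$ for every high observation, by Chebyshev's inequality.

For a set $\mathcal A$ of five observations, write $[\mathcal A]h$ for the fourth divided difference of $h$ at their locations. The expected number of five-tuples of high observations with diameter at most $20/q$ is bounded. In such a tuple, the values $x_i/\chi$ are independent with a fixed continuous law. The rescaled locations $qz_i$, measured from the knot to the left of the tuple, have a bounded density.

Apply first-moment bounds to these tuples and to disjoint pairs of them. For a small $\delta\in(0,b)$, the following hold with probability at least $1-\epsilon$:

- the members of each five-point cluster are at least $\delta/q$ from one another and from the knots;
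- each five-point cluster $\mathcal A$ satisfies $\delta\le|[\mathcal A]x|/(q^4\chi)\le1/\delta$;
- the smallest $x$-values of distinct five-point clusters differ by more than $\delta\chi$.

We work on all these events, and let constants depend on $b$ and $\delta$. Put $\mathcal H=\{i:x_i>X-\delta\chi\}$. All members of $\mathcal H$ are high. Exactly one knot interval contains five of them. Call this cluster $\mathcal C$.

*A comparison fit.* Define $\beta'=[\mathcal C]\log y/[\mathcal C]x$. Since $[\mathcal C]z^4=1$ and the coefficients of $[\mathcal C]$ are $O(q^4)$,

$$
\beta'-1=\frac{1+o(1)}{[\mathcal C]x},\qquad |\beta'-1|\asymp q^{-4}\chi^{-1}. \tag{16}
$$

We use three facts about cubic splines on equally spaced knots (de Boor 2001).

1. Some $\psi_q\in\mathcal S_q$ satisfies $\|\psi_q-z^4\|_\infty\le Cq^{-4}$.
2. Each B-spline coefficient of a spline is at most a constant times the supremum of the spline over the support of that B-spline.
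3. The divided difference $[\mathcal A](z-t)_+^3$ is positive when $t$ lies strictly between the extreme locations of $\mathcal A$.

For $i\in\mathcal H$, the residuals $f_i=\log y_i-\beta'x_i-\psi_q(z_i)$ are $O(q^{-3.8})$. We interpolate them cluster by cluster, bounding the interpolant within $4/q$ of the cluster.

If the cluster has at most four members in $\mathcal H$, a cubic polynomial of size $O(q^{2.1-3.8})$ interpolates them. The same holds for $\mathcal C$, because $[\mathcal C]f=0$. Any other cluster with five members in $\mathcal H$ has a knot $t$ between its extreme points. By fact 3, a cubic plus a multiple of $(z-t)_+^3$ interpolates them. This function has size $O(q^{-3.8})$, by the $\delta$-separation and compactness.

Expand each interpolant in B-splines, and keep only those that are nonzero at some member of the cluster. Their supports have length at most $4/q$, so they vanish at all other clusters. By fact 2, the sum of the retained terms is a spline $g\in\mathcal S_q$ with $g(z_i)=f_i$ on $\mathcal H$ and $\|g\|_\infty=o(1)$.

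The means $\mu_i'=\exp\{\beta'x_i+\psi_q(z_i)+g(z_i)\}$ thus equal $y_i$ on $\mathcal H$, and $|\log(\mu_i'/\mu_i)|\le1$ for all $i$. Since $\sum_i(y_i-\mu_i)^2/\mu_i=O_p(n)$, with probability tending to one this fit has

$$
\mathcal D\le\sum_{i\notin\mathcal H}\frac{(y_i-\mu_i')^2}{\mu_i'}\le C\sum_{i\notin\mathcal H}\Big\{\mu_i+\frac{(y_i-\mu_i)^2}{\mu_i}\Big\}\le Cne^{X-\delta\chi}.
$$

*The estimator.* The fit $(\hat\beta_Q,\hat\psi_Q)$ obeys the same bound, with a larger $C$. Every term of $\mathcal D$ is nonnegative. For $i\in\mathcal C$, the term equals $y_i(e^{v_i}-1-v_i)$, where

$$v_i=\hat\beta_Qx_i+\hat\psi_Q(z_i)-\log y_i,$$

and $y_i\ge e^X/2$. Hence $|v_i|\le e^{-\delta\chi/3}$ for large $n$.

The cluster $\mathcal C$ lies in one knot interval, so $[\mathcal C]\hat\psi_Q=0$. Therefore

$$\hat\beta_Q-\beta'=\frac{[\mathcal C]v}{[\mathcal C]x}=o(q^{-4}\chi^{-1}).$$

Since $\epsilon$ was arbitrary, (16) completes the proof. □
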